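# The Exact Memory of Reward Translations for Rabin Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning (RL) with ω-regular objectives relies on translating automata into scalar rewards. Hahn, Perez, Schewe, Somenzi, Trivedi, and Wojtczak showed that, for convex reward aggregators, some deterministic Rabin automata cannot be translated without extra memory. Their theorem does not say how much memory is needed, or whether randomization can reduce it.

This paper answers both questions for every deterministic Rabin automaton. Given a number $m(q)$ of memory values for each state $q$, a translation exists if, and only if, the accepting cycles satisfy a graded form of closure under union. The lower bound holds even if the memory is randomized, is steered by the learner, and is designed with full knowledge of the environment. It covers all positional convex aggregators and all limits of discounted sums, including average reward. The matching construction uses no randomization. As consequences, the memory needed for a Rabin condition is the largest number of accepting sets with pairwise rejecting unions, and automata with $n$ states and $k$ pairs need exactly $nk$ machine states in the worst case.

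## 1 Introduction

An RL agent optimizes a scalar reward, whereas the requirements on a safety-critical system are usually stated in temporal logic or as ω-automata. Model-free RL connects the two by running a finite-state *reward machine* alongside the unknown Markov decision process (MDP). The learner works on their product, so the size of the machine multiplies the size of the learning problem. *This paper determines how large that machine must be when the requirement is a deterministic Rabin automaton.*

An early proposal placed rewards directly on a Rabin automaton [20], and was later found to be incorrect [14]. Correct translations are known for suitable Büchi automata [4, 14] and for parity automata [15]. A Rabin automaton with $n$ states and $k$ pairs can therefore be handled by letting the learner guess a pair, which gives a good-for-MDPs Büchi automaton with $(k+1)n+1$ states [16, Definition 1].

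Hahn et al. [17, Theorem 3] showed that some overhead is unavoidable. They derive, from a memoryless translation to a convex aggregator, that the accepting and the rejecting infinity sets are both closed under union. This leaves open whether a single extra bit is always enough. Lower bounds for automata, such as [6, 21], do not settle the matter, because a reward machine may toss coins and may tune real-valued rewards and discounts to the MDP. The impossibility results of Alur et al. [1] concern machines that are fixed without knowing the transition probabilities. Le et al. [18] rule out average rewards defined on the MDP alone, and obtain a translation with machines that read the transitions of the MDP. Here, as in [17], machines read only labels.

We define a property called *$m$-closure* and prove that it characterizes the Rabin automata that can be translated with memory $m$ (Theorem 3). When it fails, we build one MDP that defeats every machine of that size. In this MDP, the learner can splice pieces of accepting runs into a rejecting run without losing reward. Table 1 lists the consequences.

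**Table 1.** Memory needed for reward translations.

| Question | Earlier work | This paper |
|---|---|---|
| No extra memory, any deterministic automaton | necessary condition [17] | necessary and sufficient condition |
| Memory $m$, any Rabin automaton | — | possible exactly under $m$-closure |
| Least memory for a Rabin condition with $k$ pairs | $k+1$ copies and a sink suffice [16] | exactly the width of the condition |
| Worst-case size for $n$ states and $k$ pairs | at most $(k+1)n+1$ [16] | exactly $nk$ |

Section 2 fixes notation for automata, and Sect. 3 develops $m$-closure. Section 4 treats MDPs and aggregators. Section 5 proves the characterization, and Sect. 6 concludes.

## 2 Omega-Automata

We write $[n]$ for $\{1,\dots,n\}$.

**Definition 1.** A *deterministic ω-automaton* $\mathcal A=\langle\Sigma,Q,q_0,\delta,\alpha\rangle$ has a finite alphabet $\Sigma$, a finite set $Q$ of states, all reachable from $q_0$, and a transition function $\delta:Q\times\Sigma\to Q$. Its *transitions* are the triples $(q,a,\delta(q,a))$, and they form the set $\Delta$. A *cycle* is the set of transitions of a nonempty closed walk. The condition $\alpha$ declares each cycle *accepting* or *rejecting*. A word is accepted if the transitions that its run takes infinitely often form an accepting cycle.

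We write $q\in C$ if the state $q$ lies on the cycle $C$. Two cycles *overlap* if they share a state, in which case their union is a cycle. Acceptance defined on states is a special case of Definition 1.

**Definition 2 (Rabin Conditions).** A *Rabin condition* on a finite set $\Gamma$ is a list of pairs $\langle R_i,G_i\rangle$ of subsets of $\Gamma$. A set $X\subseteq\Gamma$ is accepting if, for some $i$, it avoids $R_i$ and meets $G_i$. A *Rabin automaton* has $\alpha$ given by a Rabin condition on $\Delta$.

A union of rejecting sets of a Rabin condition is rejecting, because a pair that accepts the union accepts one of the parts.

## 3 Graded Closure Properties of Acceptance Conditions

The following lemma is known [6, 23]; see also [17, Theorem 1].

**Lemma 1.** *The acceptance condition of $\mathcal A$ can be written in Rabin form if, and only if, any two overlapping rejecting cycles have a rejecting union.*

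*Proof.* Necessity was just observed. Conversely, every accepting cycle $C$ has a transition $g_C$ that lies on no rejecting cycle contained in $C$. Otherwise, $C$ could be assembled from rejecting cycles by overlapping unions. The pairs $\langle\Delta\setminus C,\{g_C\}\rangle$ define $\alpha$. □

For accepting cycles, we measure how far closure under union is from holding.

**Definition 3 ($m$-Closure).** A *budget* is a function $m:Q\to\{1,2,\dots\}$, and a number denotes a constant budget. A *placement* $h$ assigns a value $h(C,q)\in[m(q)]$ to every accepting cycle $C$ and every state $q\in C$. Two accepting cycles are *linked* if they have the same value at some common state. The placement is *sound* if every nonempty family of accepting cycles that is connected by links has an accepting union. The automaton is *$m$-closed* if it has a sound placement.

Thus, $\mathcal A$ is 1-closed exactly when any two overlapping accepting cycles have an accepting union. A Rabin automaton with $k\ge1$ pairs is $k$-closed: let $h(C,q)$ be the index of the first pair that accepts $C$.

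*Example 1.* Take a hub and $k$ petal states. Letter $i\in[k]$ leads from the hub to petal $i$, and every letter leads back. A cycle is accepting if it contains exactly one petal. Accepting cycles through different petals must have different values at the hub, and this is also enough for soundness. So the automaton is $m$-closed if, and only if, $m(\text{hub})\ge k$.

A Rabin condition on $\Gamma$ can be viewed as a one-state automaton with alphabet $\Gamma$. For such automata, the obstruction of Example 1 is the only one.

**Definition 4 (Width).** The *width* of a Rabin condition is the largest size of a family of accepting sets in which any two distinct members have a rejecting union.

**Theorem 1.** *Consider a Rabin condition on $\Gamma$ of width $w\ge1$. Its one-state automaton is $m$-closed if, and only if, $m\ge w$. Every deterministic automaton that labels its transitions by $\Gamma$ and accepts by this condition is $w$-closed.*

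*Proof.* In the one-state automaton, accepting sets with pairwise rejecting unions need distinct values. Hence $m\ge w$ is necessary. For the other claims, it suffices to divide the accepting sets into $w$ classes so that every nonempty union within a class is accepting. Each cycle is then placed according to the class of its set of labels.

Let $X^\circ$ be the union of all rejecting subsets of $X$. It is rejecting, and every subset of $X$ that is not contained in $X^\circ$ is accepting. By downward induction on size, call $X$ *critical* if it is accepting and $X\subseteq Y^\circ$ for every critical $Y\supsetneq X$. (These are the complements of the pseudo-closed sets of Guigues and Duquenne [13].)

Every accepting set $S$ has a *witness*, meaning a critical set $X$ with $S\subseteq X$ and $S\not\subseteq X^\circ$. If $S$ is critical, it is its own witness. If not, the definition supplies one.

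Incomparable critical sets $X$ and $X'$ have a rejecting union. Indeed, a witness $Y$ for $X\cup X'$ would properly contain both, which would give $X\cup X'\subseteq Y^\circ$. So antichains of critical sets have at most $w$ members. By Dilworth's theorem [9], the critical sets can be partitioned into at most $w$ chains.

Fix a witness for every accepting set, and classify the set by the chain of its witness. Given some sets of one class, let $X$ be the largest of their witnesses. Their union is contained in $X$ but not in $X^\circ$, so it is accepting. □

With several states, the choices made at different states interact. Casares and Mascle [7] found a similar contrast between conditions and automata for minimizing Rabin pairs, and Casares [5] used graph coloring to show that minimizing Rabin automata is hard.

**Theorem 2.** *It is NP-hard to decide whether a deterministic Rabin automaton is 3-closed.*

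*Proof.* We reduce from 3-colorability of a connected graph with at least one edge. The states are the edges of the graph and a sink, and one edge is initial. For each vertex $v$ there is a letter that cyclically permutes the edges incident with $v$. These transitions form a simple cycle $C_v$. Three further letters give self-loops $\ell_1,\ell_2,\ell_3$ at the initial state. All other transitions lead to the sink.

The pairs are $\langle\Delta\setminus C_v,C_v\rangle$ for each $v$, and $\langle\{\ell_j:j\ne i\},\{\ell_i\}\rangle$ for each $i$. The accepting cycles are the $C_v$ and the cycles that contain exactly one $\ell_i$.

Given a 3-coloring, place $C_v$ everywhere at the color of $v$, and place the accepting cycles containing $\ell_i$ everywhere at $i$. A family connected by links has a single value $i$. Either its union contains $\ell_i$ and no other $\ell_j$, or the family consists of one $C_v$. So the placement is sound.

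Conversely, take a sound placement. The cycles $A_i=\{\ell_i\}\cup\bigcup_vC_v$ have pairwise rejecting unions, so they take all three values at each state other than the sink. Thus $C_v$ is linked to some $A_i$ at each of its states. The index $i$ is the same at all of them, since $A_i\cup C_v\cup A_j$ is rejecting for $i\ne j$. Give $v$ the color $i$. If adjacent vertices $v,v'$ had the same color, then $C_v$ and $C_{v'}$ would be linked at their common state, although their union is rejecting. □

## 4 Markov Decision Processes

All MDPs are finite. Strategies may use randomization and finite memory, which loses nothing for ω-regular objectives or for objectives with positional optimal strategies. A strategy is *stationary* if it depends only on the current state, and *positional* if it is also deterministic.

### 4.1 Optimal Strategies Against ω-Automata

A *labeled MDP* $\mathcal M=(S,s_0,A,T,L)$ has actions $A(s)$ at each state $s$, successor distributions $T(s,a)$, and a labeling $L:S\to\Sigma$. We write $\mathsf{PSem}^{\mathcal M}_{\mathcal A}$ for the maximal probability, from $s_0$, that $\mathcal A$ accepts the sequence of labels. We use the fact that an MDP with a Rabin objective, and in particular with a parity objective, has a positional optimal strategy [8].

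### 4.2 Optimal Strategies Against Scalar Rewards

In a *rewardful MDP*, each state and action determine a finitely supported distribution on pairs of a color in $\mathcal C$ and a successor. An *aggregator* $\mathsf{Agg}$ assigns a payoff to each sequence in $\mathcal C^\omega$. The *value* of a strategy at a state is its expected payoff. A strategy is *optimal* if its value is maximal at every state.

The *variable-discounted sum* has colors $(r,\lambda)$ and payoff $\sum_td_tr_t$, where $d_t=\prod_{j<t}\lambda_j$. When all discounts lie in $[0,1)$, it has positional optimal strategies [22].

Following [17], an aggregator is *positional* if every rewardful MDP has a positional optimal strategy. It is *convex* if the optimal stationary strategies of every rewardful MDP form a convex set.

**Definition 5 (Admissible Aggregators).** An aggregator is *admissible* on a rewardful MDP $\mathcal N$ if $\mathcal N$ has a positional optimal strategy and at least one of the following holds.

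- **(C)** The aggregator is positional and convex, and its values are finite on all rewardful MDPs.
- **(D)** There is a sequence of maps from the colors of $\mathcal N$ to $\mathbb R\times[0,1)$ such that, for every positional strategy and every state, the variable-discounted values converge to the finite value under $\mathsf{Agg}$.

*Remark 1.* Condition (D) is needed to cover average reward, which is not convex in this sense, although it is listed as convex in [17]. Take two states with self-loops of reward 1 and moves between them of reward 0. For either state, going there and staying is optimal. The even mixture of the two strategies has average reward $1/2$. The same example applies to the limit inferior.

The next lemma collects standard limits. It covers every aggregator listed in [17], under the usual finiteness assumptions. For item 3, see also [2, 12].

**Lemma 2.** *Condition (D) holds for:*

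1. *reachability, total, and variable-discounted sums with discounts in $[0,1]$, if the expected sum of the absolute values of the terms is finite under all positional strategies;*
2. *reward-per-cost with positive costs, and hence average reward;*
3. *every payoff determined by the largest color seen infinitely often, for a linear order on colors. This includes limit superior, limit inferior, and parity.*

*Proof.* In each case we let $\varepsilon\to0$.

1. All three are variable-discounted sums with discounts in $[0,1]$. Multiply the discounts by $1-\varepsilon$ and use dominated convergence.

2. Map reward $r$ and cost $\kappa$ to $(\varepsilon r,1-\varepsilon\kappa)$. Then $\sum_t\varepsilon\kappa_td_t=1$, so the discounted sum is bounded by $\max|r/\kappa|$. On a finite Markov chain, the ratio of accumulated reward to accumulated cost converges almost surely, say to $\rho$. Thus $S_t=\sum_{j\le t}(r_j-\rho\kappa_j)=o(t)$. By summation by parts, the discounted sum equals $\rho+\varepsilon^2\sum_t\kappa_td_tS_t$, which tends to $\rho$.

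3. Let the colors be $c_1<\dots<c_K$, with payoffs $x_1,\dots,x_K$. Map $c_j$ to $(p_jx_j,1-p_j)$, where $p_j=\varepsilon^{K+1-j}$. The discounted value is the expected payoff of a process that, on seeing $c_j$, stops with probability $p_j$ and pays $x_j$. It stops before reaching a recurrent class with probability $O(\varepsilon)$. In a recurrent class with largest color $c_j$, it stops after $O(1/p_j)$ expected steps. So a smaller color causes the stop with probability $O(\varepsilon)$. □

For (C), we need two facts. The first recovers rewards and discounts from an abstract aggregator. It adapts the expected-utility argument of Pitis [19] and Bowling et al. [3]. Let $\mathcal L$ be the convex set of laws on $\mathcal C^\omega$ generated by finite Markov chains. For $\mu\in\mathcal L$, let $v(\mu)$ be the expected payoff, and let $c\mu$ be the law obtained by prefixing the color $c$.

**Lemma 3.** *Under (C), every color $c$ has numbers $r_c\in\mathbb R$ and $\lambda_c\in[0,1]$ such that $v(c\mu)=r_c+\lambda_cv(\mu)$ for all $\mu\in\mathcal L$. If $\lambda_c=1$, then $r_c=0$.*

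*Proof.* If $v$ is constant, take $\lambda_c=0$. Assume that it is not.

Suppose $v(\mu)>v(\nu)$. Build an MDP in which a state $x$ offers a one-time choice between $\mu$ and $\nu$, and another state emits $c$ and moves to $x$. A positional optimal strategy chooses $\mu$ at $x$. Since it is also optimal at the other state, $v(c\mu)\ge v(c\nu)$.

The multiples of differences of members of $\mathcal L$ form a vector space. On it, $v$ and $v_c:\xi\mapsto v(c\xi)$ are linear, and $v(\xi)>0$ implies $v_c(\xi)\ge0$. Fix $\zeta$ with $v(\zeta)=1$. If $v(\xi)=0$, applying the implication to $\pm\xi+\varepsilon\zeta$ gives $v_c(\xi)=0$. Hence $v_c=\lambda_cv$ with $\lambda_c=v_c(\zeta)\ge0$, which yields the identity.

Suppose $\lambda_c>1$ and put $p=1/\lambda_c$. Prefixing a geometric number of $c$'s to any $\mu$ gives a law $\nu\in\mathcal L$ with $\nu=p\,c\nu+(1-p)\mu$. The identity gives $0=pr_c+(1-p)v(\mu)$, so $v$ is constant, a contradiction. Finally, if $\lambda_c=1$, apply the identity to the sequence $c^\omega$. □

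Call a color *neutral* if $\lambda_c=1$. In an MDP with at most two actions per state, call a strategy *fair* if it always gives each available action probability at least $1/4$.

**Lemma 4.** *Assume (C). A strongly connected rewardful MDP with only neutral colors and at most two actions per state has a fair optimal strategy.*

*Proof.* By Lemma 3, the value of a stationary strategy at a state is the expectation of its value at the successor. Let $\sigma$ be positional and optimal. Its largest value $v^*$ is therefore attained throughout some recurrent class $B$.

Add to the state a bit that the learner sets freely with each action. No value exceeds $v^*$, because the bit could have been kept in the strategy's memory. For $i\in\{0,1\}$, let $\sigma_i$ follow $\sigma$ and keep the bit on $B\times\{i\}$, and play uniformly at random elsewhere. It reaches $B\times\{i\}$ almost surely, so its value is $v^*$ everywhere.

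By convexity, $(\sigma_0+\sigma_1)/2$ also has value $v^*$ everywhere. At every state at least one of $\sigma_0,\sigma_1$ is uniform. With the bit as memory, the mixture is thus a fair optimal strategy of the original MDP. □

## 5 Reward Translations with Memory for RL

### 5.1 Reward Translation Within a Budget

**Definition 6 (Reward Machines).** A *reward machine* $\mathcal R$ for $\mathcal A$ with budget $m$ has the states $(q,u)$ with $u\in[m(q)]$, and an initial state $(q_0,u_0)$. For each transition $(q,a,q')$ and each $u\in[m(q)]$, it has a finite nonempty set of *options*. An option is a finitely supported distribution on $\mathcal C\times[m(q')]$.

The product $\mathcal M\times\mathcal R$ is a rewardful MDP with states $(s,q,u)$. Let $q'=\delta(q,L(s))$. An action at $(s,q,u)$ consists of an option for $(q,L(s),q')$ and $u$, together with a function $f:[m(q')]\to A(s)$. The product draws $(c,u')$ from the option, emits $c$, draws $s'$ from $T(s,f(u'))$, and moves to $(s',q',u')$.

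Options model nondeterminism resolved by the learner, as in good-for-MDPs automata. The function $f$ expresses that the learner sees the updated memory before acting in $\mathcal M$, as is usual for probabilistic reward machines [10].

**Definition 7 (Translation).** A machine and an aggregator are *faithful* for $\mathcal M$ if the aggregator is admissible on $\mathcal M\times\mathcal R$ and every positional optimal strategy achieves acceptance probability $\mathsf{PSem}^{\mathcal M}_{\mathcal A}$ from the initial state. The automaton has a *translation within $m$* if, for every labeled MDP, some machine with budget $m$ and some aggregator are faithful.

Budget 1 is the memoryless case. The definition in [17] compares arbitrary pairs of strategies, whereas ours, like that of [1], constrains only optimal ones. Both the machine and the aggregator may depend arbitrarily on $\mathcal M$, which subsumes any choice of hyperparameters.

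### 5.2 Conditions for Reductions Within a Budget

**Theorem 3.** *For a deterministic Rabin automaton $\mathcal A$ and a budget $m$, the following are equivalent.*

- **(a)** *$\mathcal A$ has a translation within $m$.*
- **(b)** *$\mathcal A$ is $m$-closed.*
- **(c)** *There is a machine with budget $m$, with deterministic options and with colors depending on one parameter $\varepsilon$, such that, for every MDP, it is faithful with the variable-discounted sum for all sufficiently small $\varepsilon>0$.*

*If (b) fails, there are a single MDP $\mathcal M$ and an $\eta>0$ with the following property. For every machine with budget $m$ and every admissible aggregator, some positional optimal strategy has acceptance probability at most $\mathsf{PSem}^{\mathcal M}_{\mathcal A}-\eta$.*

Clearly (c) implies (a), and the last assertion shows that (a) implies (b). That assertion also excludes translations that only promise arbitrarily good approximations.

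*Proof that (b) implies (c).* Let $h$ be a sound placement, and let $F_N$ be the set of all $N$ accepting cycles. For $j=N,\dots,1$, choose a connected component $K_j$ of the link graph on $F_j$. Some Rabin pair accepts $\bigcup K_j$. Choose $C_j\in K_j$ and a transition $g_j\in C_j$ in the set $G$ of that pair, and put $F_{j-1}=F_j\setminus\{C_j\}$. Thus $F_j=\{C_1,\dots,C_j\}$.

We first use priorities as colors. On a transition $e=(q,a,q')$ with memory $u$, the machine offers these options.

- *Reset:* move to any chosen $u'\in[m(q')]$ and emit $2N+2$.
- *Follow $C_j$*, available if $e\in C_j$ and $u=h(C_j,q)$: move to $h(C_j,q')$, and emit $2j+1$ if $e=g_j$ and $2j$ otherwise.

The parity payoff is 1 if the largest recurring priority is odd, and 0 otherwise.

Suppose that the largest recurring priority is $2j+1$. From some time on, the run only follows cycles in $F_j$. Cycles followed in consecutive steps are equal or linked, so eventually all of them belong to $K_j$. The run stays in $\bigcup K_j$ and takes $g_j$ infinitely often, and hence is accepting. The parity value of a strategy is therefore at most its acceptance probability.

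Conversely, play a positional optimal strategy for the Rabin objective on $\mathcal M\times\mathcal A$. Reset until it reaches a recurrent class whose automaton transitions form an accepting cycle $C_j$. Reset once more, to the value $h(C_j,q')$, and follow $C_j$ forever. This strategy has parity value $\mathsf{PSem}^{\mathcal M}_{\mathcal A}$. So some positional strategy of $\mathcal M\times\mathcal R$ has this parity value too.

Now replace priorities by discounted colors as in Lemma 2(3). There are finitely many positional strategies, and their discounted values converge to their parity values. For small $\varepsilon$, every positional strategy that is optimal for the discounted sum therefore has parity value $\mathsf{PSem}^{\mathcal M}_{\mathcal A}$ at the initial state. Its acceptance probability is then optimal. □

For the lower bound, picture several runners, each following an accepting cycle. Only one moves at a time. When it stops, in whichever machine state it has reached, a runner waiting in that same machine state takes over. We want a finite schedule that can always continue and that always produces a rejecting run. The *balance* below counts the waiting runners, up to an additive constant.

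Fix a Rabin automaton that is not $m$-closed. Linked cycles lie in the same strongly connected component, so the accepting cycles of some one component have no sound placement. Let $P$ be the set of pairs $(C,q)$ with $C$ an accepting cycle of this component and $q\in C$. Write $[C,q,u]$ for the unit vector indexed by $(C,q)\in P$ and $u\in[m(q)]$.

**Definition 8 (Relay).** Let $I$ assign a nonempty list $I(C,q)\subseteq[m(q)]$ to each member of $P$. An *$I$-relay* is a finite nonempty set $Z$ of configurations. Each $z\in Z$ has a label $(C_z,q_z)\in P$, an integer vector $b_z$ called its balance, and a successor $z\cdot u\in Z$ for each $u\in I(C_z,q_z)$. We require:

- **(R1)** $q_z\in C_{z\cdot u}$;
- **(R2)** $b_{z\cdot u}-b_z=[C_z,q_z,u]-[C_{z\cdot u},q_z,u]$;
- **(R3)** along every nonempty closed walk of the successor graph, the union of the cycles $C_z$ is rejecting.

By (R1), the unions in (R3) are cycles.

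**Lemma 5.** *An $I$-relay exists for every $I$.*

*Proof.* We use induction on the total size of the lists. The inductive step is modeled on the splitting argument of Gimbert and Zielonka [11].

If all lists are singletons, they form a placement $h$, which is not sound. Take a family that is connected by links and has a rejecting union. It has at least two members. Choose a spanning tree of its link graph and, for each tree edge, a state at which the two cycles are linked.

Let $D_0,D_1,\dots,D_n=D_0$ be a tour that crosses each tree edge once in each direction. Let $p_i$ be the state chosen for the edge from $D_i$ to $D_{i+1}$. Use configurations $z_0,\dots,z_{n-1}$, where $z_i$ has label $(D_i,p_i)$ and successor $z_{(i+1)\bmod n}$. Then (R1) and (R3) hold. The increments that (R2) prescribes for the two crossings of an edge cancel. So the increments sum to zero around the tour, and their partial sums define the balances.

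Otherwise, split some list $I(C^*,q^*)$ into disjoint nonempty parts $I_1$ and $I_2$. Let $Z_1$ and $Z_2$ be relays for the two smaller assignments. Call a configuration *special* if its label is $(C^*,q^*)$. If one of the relays has no special configuration, it is already an $I$-relay.

If both have one, let $Z$ consist of the pairs $(z_1,z_2)$ with at least one special component, and give such a pair the balance $b_{z_1}+b_{z_2}$.

- If both components are special, the label is $(C^*,q^*)$. Input $u\in I_i$ advances component $i$.
- If $z_i$ is not special, the label is that of $z_i$. Every input advances component $i$.

In each step, the idle component is special. Both before and after the step, the label of the pair therefore equals that of the moving component. So (R1) and (R2) are inherited.

A nonempty closed walk in $Z$ projects to closed walks in $Z_1$ and $Z_2$, and its labels are those of the nonempty projections. If only one projection is nonempty, (R3) is inherited. If both are, each passes through a special configuration, namely where it waits while the other moves. The two rejecting unions then both contain $C^*$. By Lemma 1, their union is rejecting. □

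From now on, $Z$ is a relay for the full lists $I(C,q)=[m(q)]$. For each cycle $C$ occurring in $P$, fix a closed walk whose set of transitions is $C$. For each $q\in C$, fix a *mark*: a position at which this walk is about to leave $q$. Let $w(C,p,q)$ be the walk that starts at the mark of $p$, makes one full round, and then continues, if $p\neq q$, to the mark of $q$.

**Definition 9 (Test MDP).** The labeled MDP $\mathcal M_Z$ has three parts.

- *Rings.* For each such $C$, a ring of states spells the letters of its closed walk forever.
- *Track.* For each $z\in Z$ and $p\in C_z$, a chain of states, called the *leg* $(z,p)$, spells the letters of $w(C_z,p,q_z)$. Its last state has actions $(u,\beta)$ with $u\in[m(q_z)]$ and $\beta\in\{1/4,3/4\}$. With probability $\beta$, this action *repeats*, starting leg $(z,q_z)$. Otherwise it *hands over*, starting leg $(z\cdot u,q_z)$, which exists by (R1).
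- *Entry.* The initial state carries a letter after which the chosen component of $\mathcal A$ is still reachable. It moves to one of $|Z|$ chains, uniformly at random. The chain for $z$ spells a nonempty word that brings $\mathcal A$ to $q_z$. Its last state $s_z$ offers a choice between the ring of $C_z$, entered at the mark of $q_z$, and the leg $(z,q_z)$.

Choosing the rings achieves acceptance probability 1. On the track, every strategy almost surely hands over infinitely often. The recurring configurations are then those of a nonempty closed walk in $Z$. A leg for $z$ takes exactly the transitions of $C_z$, so the run is rejecting by (R3). The next lemma shows that the rewards cannot consistently favor the rings.

**Lemma 6.** *Let $\mathcal R$ have budget $m$, let the aggregator be admissible on $\mathcal M_Z\times\mathcal R$, and let $\sigma$ be positional and optimal. Write $V(C,q,u)$ for its value at the mark of $q$ on the ring of $C$, in machine state $(q,u)$. Write $W(z,u)$ for its value at the start of leg $(z,q_z)$, in machine state $(q_z,u)$. Then some $z^*\in Z$ satisfies*
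$$W(z^*,u)\ge V(C_{z^*},q_{z^*},u)\qquad\text{for all }u\in[m(q_{z^*})].$$

*Proof.* Consider *honest* play on the track. At each position of a leg for $z$, it selects the option that $\sigma$ selects at the corresponding position of the ring of $C_z$, in the same machine state. At the end of the leg, it uses the true updated memory value as $u$. Only $\beta$ remains to be chosen.

We describe honest play by an auxiliary rewardful MDP $\mathcal H$. Its *junction* $(z,u)$ represents the end of a leg for $z$ with memory $u$. A junction has two actions, repeat and hand over, which run the corresponding leg honestly. States inside legs have one action. Mixing the two values of $\beta$ gives any repeat probability in $[1/4,3/4]$, so every fair strategy of $\mathcal H$ can be imitated on the track. Hence $W(z,u)$ is at least the value of repeating once at $(z,u)$ and then following a fair strategy.

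*A potential function.* Suppose for the moment that each color has a reward and a discount in $[0,1]$, and that values satisfy the corresponding Bellman equations. This is true of discounted sums and, by Lemma 3, under (C). Let $J$ be the discounted reward collected on a leg, $\Lambda\in[0,1]$ the product of its discounts, and $u'$ its final memory value. An honest leg $(z,p)$ copies a segment of a ring, so
$$V(C_z,p,u)=\mathbb E\big[J+\Lambda\,V(C_z,q_z,u')\big].\tag{1}$$

Let $\Phi(z)$ be the scalar product of $b_z$ with the vector $V$. Choose $z^*$ to maximize $\Phi$, and put
$$\psi(z)=\Phi(z^*)-\Phi(z)\ge0,\qquad Y(z,u)=V(C_z,q_z,u)-\psi(z).$$
Either action at the junction $(z,u)$ starts a leg $(z',q_z)$, with $z'\in\{z,z\cdot u\}$. In both cases, using (R2) for the second,
$$Y(z,u)=V(C_{z'},q_z,u)-\psi(z').$$
Equation (1) and $\Lambda\psi(z')\le\psi(z')$ now give, for either action,
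$$Y(z,u)\le\mathbb E\big[J+\Lambda\,Y(z',u')\big].\tag{2}$$
It suffices to find a fair strategy whose values $X$ at the junctions satisfy $X\ge Y$. By (2), repeating once at $(z^*,u)$ and then following that strategy yields at least $Y(z^*,u)=V(C_{z^*},q_{z^*},u)$.

*Case (D).* Apply the preceding argument to the $n$-th discounted approximation, with the discounted ring values of $\sigma$ in place of $V$. Equations (1) and (2) did not use optimality of $\sigma$. Let $z_n^*$ be the resulting maximizer.

Take the fair strategy that always repeats with probability $1/4$. The discounts are bounded away from 1, so iterating (2) gives $X\ge Y$. Thus, in the $n$-th approximation, honest play with $\beta=1/4$ earns at least the ring value of $\sigma$ when started on leg $(z_n^*,q_{z_n^*})$, for every memory value.

This honest play is positional in $\mathcal M_Z\times\mathcal R$ and does not depend on $n$. Some $z^*$ equals $z_n^*$ for infinitely many $n$. Passing to the limit along these $n$, and then using optimality of $\sigma$, proves the claim.

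*Case (C).* Call a bottom strongly connected component of $\mathcal H$ *neutral* if all its colors are neutral. Play uniformly at random until reaching a junction in a neutral bottom component, and from there use the strategy of Lemma 4. This strategy is fair.

At a junction $(z,u)$ in a neutral bottom component, its value is at least that of repeating forever. Repeating forever generates the same law of colors as the ring. Hence $X(z,u)\ge V(C_z,q_z,u)\ge Y(z,u)$.

At every other junction, (2) and the Bellman equation for $X$ give
$$(Y-X)(z,u)\le\mathbb E\big[\Lambda\,(Y-X)(z',u')\big].$$
Iterate this for $t$ legs, stopping early on reaching a neutral bottom component. Almost surely, either such a component is reached, where $Y-X\le0$, or a discount below 1 occurs infinitely often, so that the accumulated discount tends to 0. Letting $t\to\infty$ gives $Y-X\le0$ by bounded convergence. □

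*Proof of the last assertion of Theorem 3.* Take $\mathcal M_Z$ and $\eta=1/|Z|$. Given a machine and an admissible aggregator, let $\sigma$ and $z^*$ be as in Lemma 6. Change $\sigma$ only at the states $(s_{z^*},q,u)$ with $\delta(q,L(s_{z^*}))=q_{z^*}$. There, the new positional strategy $\sigma'$ keeps the option but always enters the track.

The state $s_{z^*}$ is visited at most once, and within a bounded number of steps. Under (C), Lemma 3 therefore shows that the value of $\sigma'$ minus that of $\sigma$, at any state, has the form
$$\sum_u a_u\big(W(z^*,u)-V(C_{z^*},q_{z^*},u)\big).$$
Here $a_u\in[0,1]$ is the expected accumulated discount on the event that the two strategies part with memory $u$. Under (D), the same identity holds in every approximation, with coefficients in $[0,1]$ and with brackets that converge to those displayed.

In both cases, Lemma 6 makes the difference nonnegative, so $\sigma'$ is optimal. But $\sigma'$ enters the track with probability at least $\eta$, whereas $\mathsf{PSem}^{\mathcal M_Z}_{\mathcal A}=1$. □

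### 5.3 Consequences

Budget 1 gives a two-sided version of [17, Theorem 3], for arbitrary acceptance conditions.

**Corollary 1.** *A deterministic automaton has a translation within budget 1 if, and only if, its accepting cycles and its rejecting cycles are each closed under unions of overlapping cycles.*

*Proof.* If the rejecting cycles are closed, apply Lemma 1 and Theorem 3. Otherwise, there are closed walks $w_0,w_1$ at a common state $q$ whose cycles are rejecting and have an accepting union. Let an MDP spell a nonempty word leading to $q$ and then offer three rings, for $w_0w_1$, for $w_0$, and for $w_1$. Only the first is accepting.

Fix a machine with budget 1, an admissible aggregator, and a positional optimal strategy. Let $V$ be its value at the start of the first ring. Let $V_i$ be the value obtained on the ring for $w_i$ by copying the options used on the $w_i$ part of the first ring.

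We claim that $V\le\max(V_0,V_1)$. Under (C), this is positionality for the MDP that joins the two loops at one state. For a discounted sum, let $\Lambda_i<1$ be the expected product of the discounts along $w_i$. Then
$$V=\frac{(1-\Lambda_0)V_0+\Lambda_0(1-\Lambda_1)V_1}{1-\Lambda_0\Lambda_1}$$
is a convex combination of $V_0$ and $V_1$. The claim under (D) follows by taking limits.

If the strategy chooses the first ring, we can thus redirect it to a rejecting ring while keeping it optimal, exactly as in the preceding proof. So the machine is not faithful. □

*Remark 2.* The closure condition in [17] concerns sets of states and does not require overlap. Under Definition 7, where rewards may depend on transitions, overlap matters. The two-state automaton for $\Sigma^*a^\omega\cup\Sigma^*b^\omega$ that remembers the last letter satisfies the condition of Corollary 1, although its two accepting sets of states have a rejecting union.

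Combining Theorem 3 with Theorems 1 and 2 gives the following.

**Corollary 2.** *The least memory with which a Rabin condition of width $w\ge1$ can be translated is exactly $w$, and budget $w$ suffices for every deterministic automaton that uses the condition. It is NP-hard to decide whether a deterministic Rabin automaton has a translation within budget 3.*

The final bound holds even if one may first replace the automaton by any equivalent deterministic one.

**Corollary 3.** *Let $n,k\ge1$. Every deterministic Rabin automaton with $n$ states and $k$ pairs has a translation with $nk$ machine states. For some such automaton, no translation of its language has fewer.*

*Proof.* The upper bound follows from $k$-closure.

For the lower bound, consider the eventually constant words over $\Sigma=[n]\times[k]$. They are recognized by an automaton with states $[n]$, in which the letter $(i,j)$ leads to state $i$. Its pairs are $\langle\Delta\setminus G_j,G_j\rangle$, where $G_j$ consists of the self-loops whose letter has second component $j$.

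The same language is defined by the Rabin condition on $\Sigma$ whose accepting sets are the singletons, which has width $nk$. A machine over any deterministic automaton for the language is also a machine over the one-state automaton, with the pairs $(q,u)$ as memory values. The products agree up to duplicate actions. By Corollary 2, there must be at least $nk$ such pairs. □

## 6 Conclusion

The result of Hahn et al. [17] explained why rewards placed directly on Rabin automata fail. Theorem 3 determines, for each automaton and state by state, how much memory repairs them. It also shows that randomized memory, rewards tailored to the environment, and the choice of admissible aggregator save no states. A smallest machine can always be obtained from a parity automaton whose nondeterminism the learner resolves. In the worst case, the good-for-MDPs construction in [16] is within one copy of the automaton and a sink of being optimal.

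The lower bound assumes that the machine reads only labels and that its memory is visible to the learner. Both directions of Theorem 3 use the closure of rejecting cycles under union. For Streett and Muller automata, Corollary 1 settles the memoryless case, and we leave a characterization for larger budgets open.

## References

1. Alur, R., Bansal, S., Bastani, O., Jothimurugan, K.: A framework for transforming specifications in reinforcement learning. In: Principles of Systems Design. Springer (2022)
2. de Alfaro, L., Henzinger, T.A., Majumdar, R.: Discounting the future in systems theory. In: ICALP (2003)
3. Bowling, M., Martin, J.D., Abel, D., Dabney, W.: Settling the reward hypothesis. In: ICML (2023)
4. Bozkurt, A.K., Wang, Y., Zavlanos, M.M., Pajic, M.: Control synthesis from linear temporal logic specifications using model-free reinforcement learning. In: ICRA (2020)
5. Casares, A.: On the minimisation of transition-based Rabin automata and the chromatic memory requirements of Muller conditions. In: CSL (2022)
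6. Casares, A., Colcombet, T., Fijalkow, N.: Optimal transformations of games and automata using Muller conditions. In: ICALP (2021)
7. Casares, A., Mascle, C.: The complexity of simplifying ω-automata through the alternating cycle decomposition. arXiv:2401.03811 (2024)
8. Chatterjee, K., de Alfaro, L., Henzinger, T.A.: The complexity of stochastic Rabin and Streett games. In: ICALP (2005)
9. Dilworth, R.P.: A decomposition theorem for partially ordered sets. Ann. Math. **51**, 161–166 (1950)
10. Dohmen, T., Topper, N., Atia, G., Beckus, A., Trivedi, A., Velasquez, A.: Inferring probabilistic reward machines from non-Markovian reward signals for reinforcement learning. arXiv:2107.04633 (2021)
11. Gimbert, H., Zielonka, W.: Games where you can play optimally without any memory. In: CONCUR (2005)
12. Gimbert, H., Zielonka, W.: Limits of multi-discounted Markov decision processes. In: LICS (2007)
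13. Guigues, J.-L., Duquenne, V.: Familles minimales d'implications informatives résultant d'un tableau de données binaires. Math. Sci. Hum. **95**, 5–18 (1986)
14. Hahn, E.M., Perez, M., Schewe, S., Somenzi, F., Trivedi, A., Wojtczak, D.: Omega-regular objectives in model-free reinforcement learning. In: TACAS (2019)
15. Hahn, E.M., Perez, M., Schewe, S., Somenzi, F., Trivedi, A., Wojtczak, D.: Model-free reinforcement learning for stochastic parity games. In: CONCUR (2020)
16. Hahn, E.M., Perez, M., Schewe, S., Somenzi, F., Trivedi, A., Wojtczak, D.: Alternating good-for-MDP automata. arXiv:2205.03243 (2022)
17. Hahn, E.M., Perez, M., Schewe, S., Somenzi, F., Trivedi, A., Wojtczak, D.: An impossibility result in automata-theoretic reinforcement learning. In: ATVA (2022)
18. Le, X.-B., Wagner, D., Witzman, L., Rabinovich, A., Ong, L.: Reinforcement learning with LTL and ω-regular objectives via optimality-preserving translation to average rewards. In: NeurIPS (2024)
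19. Pitis, S.: Rethinking the discount factor in reinforcement learning: a decision theoretic approach. In: AAAI (2019)
20. Sadigh, D., Kim, E., Coogan, S., Sastry, S.S., Seshia, S.A.: A learning based approach to control synthesis of Markov decision processes for linear temporal logic specifications. In: CDC (2014)
21. Schewe, S., Tang, Q.: On the succinctness of good-for-MDPs automata. arXiv:2307.11483 (2023)
22. Shapley, L.S.: Stochastic games. Proc. Natl. Acad. Sci. **39**, 1095–1100 (1953)
23. Zielonka, W.: Infinite games on finitely coloured graphs with applications to automata on infinite trees. Theor. Comput. Sci. **200**, 135–183 (1998)
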